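\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Dimension Four Is Critical for Autonomous Synchronization on Lattices with Neutral Average Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In autonomous synchronization, agents average their system matrices while they couple their states. On a fixed finite network, a recent criterion involves only the average matrix, so heterogeneity of any size is tolerated. We ask whether this tolerance is independent of the size of the network. We study that protocol, with a size-independent gain, on the $d$-dimensional lattice. The initial matrices are independent, identically distributed and bounded, and their mean is neutrally stable and stabilizable. For $d\ge5$, neighbors synchronize at the rate $t^{-1/2}$ however large the heterogeneity is, on the infinite lattice and uniformly over finite tori. For scalar agents on the infinite lattice, with positive multipliers of mean one that are bounded away from zero, we also treat the lower dimensions. For $d\le3$, any heterogeneity destroys synchronization, and an initially synchronized state grows like $\exp((\Gamma_d+o(1))t^{1-d/4}\sqrt{\log t})$ with an explicit $\Gamma_d$. For $d=4$, synchronization holds below a critical standard deviation and fails above it. The critical value does not depend on the distribution and lies between $4\pi c$ and $4\sqrt2\,\pi c$, where $c$ is the coupling strength.
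\end{abstract}

\section{Introduction}

\subsection*{1. Problem Background and Literature Review}
Heterogeneous linear agents can follow a common nontrivial trajectory only if they share a model of it \cite{wieland}. In autonomous synchronization of multiagent systems (MASs), introduced by Yan, Chen and Middleton \cite{ycm}, this model is not supplied in advance. Each agent starts from its own matrix $S_i(0)$, and a consensus iteration drives these matrices to their average $S_\infty$ while the states are being coupled.

Hu and Liang \cite{hl} recently gave a discrete-time synchronization condition that involves the initial matrices only through $S_\infty$. It requires $(S_\infty,B)$ to be stabilizable and
\begin{equation}\label{eq:hl}
\prod_j|\lambda_j^u(S_\infty)|<\frac{\lambda_N+\lambda_2}{\lambda_N-\lambda_2},
\end{equation}
where $\lambda_j^u$ are the eigenvalues of modulus at least one, and $\lambda_2,\lambda_N$ are the extreme nonzero Laplacian eigenvalues. This is the condition of You and Xie \cite{yx} for identical agents. In this sense, heterogeneity costs nothing.

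The proof uses the exponential convergence of the matrices, whose rate deteriorates as the network grows. On large lattices the right side of \eqref{eq:hl} tends to one, so the averages admitted at every size are those with $\rho(S_\infty)\le1$. Identical neutrally stable agents can be synchronized with a gain that does not depend on the size \cite{tuna}. It is therefore natural to ask: \emph{does the average still decide synchronization when the guarantee must be independent of the number of agents?} To our knowledge, this question has not been considered.

The closest results concern perturbations that persist. Ardelean, Casadei and Frasca \cite{acf} give a scalable design for agents with fixed mismatches, which achieves bounded synchronization errors. Bamieh \emph{et al.} \cite{bjmp} show how coherence under additive noise depends on the lattice dimension. Allegra \emph{et al.} \cite{abms} study multiplicative noise and find a noise threshold above dimension two. For phase oscillators with fixed random frequencies, linearization gives bounded phase fluctuations exactly when $d>4$; see Hong, Park and Choi \cite{hpc}. The same summability condition is behind the dimension four found below.

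Our perturbation is different, because it is multiplicative and the protocol itself removes it. For scalar agents the closed loop is a parabolic Anderson model \cite{gk} whose potential solves the heat equation. A first-order calculation gives the wrong answer here: it predicts that neighbors synchronize for all $d\ge3$ (Remark \ref{rem:linear}).

\subsection*{2. Contributions of This Paper}
We take the protocol of \cite{hl} with a size-independent gain, and bounded independent and identically distributed (i.i.d.) initial matrices.

First, we treat single-input agents of any order whose mean is neutrally stable and stabilizable. For $d\ge5$ and heterogeneity of any size, all moments of the states stay bounded and neighbors synchronize at the rate $t^{-1/2}$. The constants do not depend on the number of agents. For $d=4$, synchronization holds when the heterogeneity is small (Theorem \ref{thm1}).

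Second, we show that these restrictions are needed already for scalar agents with mean one and uniformly positive multipliers. On $\Z^d$ with $d\le3$, synchronization fails almost surely for every nonzero variance, and we find the exact leading term in the logarithm of the state (Theorem \ref{thm2}). On $\Z^4$ there is a sharp threshold in the variance, which we locate within a factor of two (Theorem \ref{thm3}). In the failing cases every finite torus synchronizes, but not uniformly in its size (Corollary \ref{cor}).

\subsection*{3. Paper Organization}
Section II sets up the two problems and lists the standard estimates used. Section III proves the sufficient condition. Section IV analyzes dimensions one to four. Section V gives an example, and Section VI lists what remains open.

\section{Preliminaries and Problem Formulation}

\subsection{Notation}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. $\|f\|_r$ is the $\ell^r$ norm of a function on the lattice, $\langle\cdot,\cdot\rangle$ is the $\ell^2$ inner product, and $\|X\|_{L^q}=(\E|X|^q)^{1/q}$.
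\item $|i-j|$ is the graph distance. For a unit lattice vector $e$, let $\nabla_ef(i)=f(i+e)-f(i)$. The symbol $\nabla^m$ denotes any product of $m$ such differences, and $\partial f_t=f_{t+1}-f_t$.
\item $C$ and $\kappa$ are positive constants that may change from line to line. They never depend on time, position or network size.
\end{itemize}

\subsection{Problem 1: Size-Independent Synchronization}
The communication graph is the lattice $\Z^d$ or a torus $\Z_n^d$, $n\ge3$, with unit weights between nearest neighbors. Its Laplacian is $L$, and $W=I-cL$. The agents have states $\xi_i\in\R^p$ and a common input matrix $B\in\R^p\setminus\{0\}$, and they obey
\begin{subequations}\label{eq:sys}
\begin{align}
\xi_i(t+1)&=S_i(t)\xi_i(t)+BK_i(t)\sum_{|j-i|=1}(\xi_j(t)-\xi_i(t)),\qquad K_i(t)=c\,\frac{B^TPS_i(t)}{B^TPB},\\
S_i(t+1)&=S_i(t)+c\sum_{|j-i|=1}(S_j(t)-S_i(t)).
\end{align}
\end{subequations}
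In \cite{hl}, the factor in $K_i$ and the fastest choice of $c$ both equal $2/(\lambda_2+\lambda_N)$, and $P$ solves a Riccati inequality that depends on the graph. We replace these by size-independent quantities.

\begin{assumption}\label{a1}
$(S_\infty,B)$ is stabilizable, $P>0$ satisfies $S_\infty^TPS_\infty\le P$, and $0<c<1/(2d)$.
\end{assumption}

\begin{assumption}\label{a2}
The matrices $\eta_i$ are i.i.d., with $\E\eta_i=0$ and $\|\eta_i\|\le h$ for some $h>0$. On $\Z^d$, $S_i(0)=S_\infty+\eta_i$. On $\Z_n^d$, $S_i(0)=S_\infty+\eta_i-n^{-d}\sum_j\eta_j$.
\end{assumption}

Thus the average on each torus is exactly $S_\infty$. Taking suprema over all initial states with $\sup_k\|\xi_k(0)\|\le1$, define
\[
X_i(t)=\sup\|\xi_i(t)\|,\qquad D_{ij}(t)=\sup\|\xi_i(t)-\xi_j(t)\|.
\]

\begin{definition}
A realization of system \eqref{eq:sys} \emph{synchronizes} if $\|\xi_i(t)-\xi_j(t)\|\to0$ for every bounded initial state and every pair $i,j$.
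\end{definition}

\begin{definition}
The tori \emph{synchronize uniformly in size} if $\sup_n\PP(D_{0e}(t)>\epsilon)\to0$ as $t\to\infty$, for every $\epsilon>0$ and every unit lattice vector $e$.
\end{definition}

The first problem is to find conditions for these two properties.

\subsection{Problem 2: Limits of Synchronization for Scalar Agents}
The second problem is to decide whether those conditions are needed. For this we use the simplest agents.

\begin{assumption}\label{a3}
$p=1$, $S_\infty=1$, $\sigma^2=\E\eta_i^2>0$, and $1+\eta_i\ge\delta$ for some $\delta>0$.
\end{assumption}

Write $\phi_t(i)=S_i(t)-S_\infty$. For scalar agents we also write $\xi_t(i)=\xi_i(t)$. On $\Z^d$, system \eqref{eq:sys} then reads
\begin{equation}\label{eq:scalar}
\xi_{t+1}=(1+\phi_t)\,W\xi_t,\qquad \phi_t=W^t\eta .
\end{equation}
Let $U_t$ be the solution with the synchronized initial state $U_0\equiv1$. Let $Y_{t-1}=i,Y_{t-2},Y_{t-3},\dots$ be a random walk with transition matrix $W$, indexed backward in time. We use $\mathbf P,\mathbf E$ for the walk and $\PP,\E$ for the agents. Iterating \eqref{eq:scalar} gives
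\begin{equation}\label{eq:FK}
U_t(i)=\mathbf E\Big[U_s(Y_{s-1})\prod_{k=s}^{t-1}(1+\phi_k(Y_k))\Big],\qquad 0\le s<t .
\end{equation}
Since $1+\phi_k\ge\delta$, we have
\begin{equation}\label{eq:log}
\phi_k-C\phi_k^2\le\log(1+\phi_k)\le\phi_k .
\end{equation}

\subsection{Standard Estimates}
Let $w_t(i-j)$ be the kernel of $W^t$ on $\Z^d$. It is the law of a lazy symmetric walk. The local limit theorem, the Gaussian bounds and the difference estimates \cite{ll,delmotte} state that, for $t\ge1$,
\begin{gather}
w_t(0)\sim\|w_t\|_\infty\sim(4\pi ct)^{-d/2}\quad(t\to\infty),\label{eq:llt}\\
C^{-1}t^{-d/2}e^{-C|i|^2/t}\le w_t(i)\le Ct^{-d/2}e^{-|i|^2/(Ct)}\quad(|i|\le t),\label{eq:gauss}\\
\|\nabla^mw_t\|_r\le Ct^{-\frac d2(1-\frac1r)-\frac m2}\quad(1\le r\le\infty),\qquad
\|\nabla_ew_t\|_2\ge\kappa t^{-\frac d4-\frac12}.\label{eq:diff}
\end{gather}
By the maximal form of Hoeffding's inequality,
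\begin{equation}\label{eq:exit}
\mathbf P(\text{the walk moves a distance at least }y\text{ within }t\text{ steps})\le Ce^{-y^2/(Ct)}.
\end{equation}
We also use Talagrand's concentration inequality \cite{ledoux}. If $F$ is a convex $\Lambda$-Lipschitz function of finitely many independent variables with values in $[-h,h]$, then
\begin{equation}\label{eq:tal}
\PP(|F-\E F|\ge y)\le Ce^{-y^2/(Ch^2\Lambda^2)}
\end{equation}
with an absolute constant $C$. The same bound, with $h=1$, holds for independent standard Gaussian variables.

\section{Sufficient Condition for Size-Independent Synchronization}

This section treats agents of arbitrary order.

\begin{theorem}\label{thm1}
Suppose that Assumptions \ref{a1} and \ref{a2} hold and $d\ge4$. For each integer $q\ge1$, on $\Z^d$ and on all tori $\Z_n^d$,
\[
\|X_i(t)\|_{L^q}\le C(1+t)^{\alpha},\qquad \|D_{ij}(t)\|_{L^q}\le C|i-j|(1+t)^{\alpha-1/2}.
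\]
Here $\alpha=0$ if $d\ge5$, and $\alpha=C_q(h+h^2)$ if $d=4$, where $C_q$ depends only on $q,c,S_\infty,B,P$.

Consequently, if $d\ge5$, or if $d=4$ and $h$ is sufficiently small, the system on $\Z^d$ synchronizes almost surely and the tori synchronize uniformly in size.
\end{theorem}

The change of variables $\xi_i\mapsto P^{1/2}\xi_i$ alters $h$ by at most a fixed factor, so we assume $P=I$. Put
\[
\Pi=\frac{BB^T}{B^TB},\qquad F(\lambda)=(I-c\lambda\Pi)S_\infty .
\]
The state equation becomes $\xi(t+1)=(\mathcal A+V_t)\xi(t)$, where
\[
\mathcal A=I\otimes S_\infty-cL\otimes\Pi S_\infty,\qquad (V_t\xi)_i=\phi_t(i)\xi_i-c\Pi\phi_t(i)(L\xi)_i .
\]
The block $V_t(i,j)$ vanishes for $|i-j|>1$ and has norm at most $2\|\phi_t(i)\|$. We need one lemma for $\mathcal A$ and one for $V_t$.

\begin{lemma}\label{lem1}
The block kernel $G_t(i-j)$ of $\mathcal A^t$ satisfies $\sum_i\|\nabla^mG_t(i)\|\le C(1+t)^{-m/2}$ for $m=0,1$.
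\end{lemma}
\begin{proof}
Let $\lambda\in[0,4d]$ and $a=c\lambda(2-c\lambda)$, so that $\kappa\lambda\le a\le1$. For every $v$,
\[
\|F(\lambda)v\|^2=\|S_\infty v\|^2-a\|\Pi S_\infty v\|^2\le\|v\|^2 .
\]
With $v_k=F(\lambda)^kv$ and $Q=(I-S_\infty^TS_\infty)+S_\infty^T\Pi S_\infty\ge0$, summation gives
\begin{equation}\label{eq:obs}
\|v\|^2-\|v_p\|^2\ge a\sum_{k<p}v_k^TQv_k .
\end{equation}
Suppose that the last sum vanishes for some $v\ne0$. Then $v_k=S_\infty^kv$ and $QS_\infty^kv=0$ for $k<p$. Hence $S_\infty$ has a complex eigenvector $z$ with $Qz=0$, that is, $S_\infty^TS_\infty z=z$ and $B^TS_\infty z=0$. Its eigenvalue $\mu$ then satisfies $|\mu|=1$, $S_\infty^Tz=\mu^{-1}z$ and $B^Tz=0$. This contradicts stabilizability.

By compactness, the sum in \eqref{eq:obs} is at least $\kappa\|v\|^2$ for all $\lambda\in[0,4d]$. Therefore $\|F(\lambda)^t\|\le Ce^{-\kappa\lambda t}$. As $F$ is affine, the $k$th derivative of $F(\lambda)^t$ has norm at most $C_kt^ke^{-\kappa\lambda t}$.

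On $\Z^d$, the Fourier transform of $G_t$ is $F(\lambda(\omega))^t$, where $\lambda(\omega)=2\sum_k(1-\cos\omega_k)\ge\kappa\|\omega\|^2$ on $[-\pi,\pi]^d$. The first derivatives of $\lambda$ are $O(\|\omega\|)$ and the higher ones are bounded. By the chain rule, for $t\ge1$, each derivative of order $s$ of the transform has norm at most
\[
C\sum_{k\le s}t^k\|\omega\|^{\max(2k-s,0)}e^{-\kappa t\|\omega\|^2}\le Ct^{s/2}e^{-\kappa t\|\omega\|^2/2}.
\]
Multiplication by the symbol of $\nabla_e$ improves this bound by a factor $t^{-1/2}$, after decreasing $\kappa$. Fourier inversion, with no integration by parts or with $d+1$ of them, yields
\[
\|\nabla^mG_t(i)\|\le Ct^{-(d+m)/2}(1+|i|/\sqrt t)^{-d-1}.
\]
Summing over $i$ proves the claim on $\Z^d$. The kernel on a torus is the periodization of this kernel, so the same bounds hold there.
\end{proof}

Divide time into the blocks $I_b=\{t:2^b\le t+1<2^{b+1}\}$, $b\ge0$. The next lemma says that mismatches in different blocks are nearly independent.

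\begin{lemma}\label{lem2}
Let $i_1,\dots,i_k$ be any sites, and let $t_1,\dots,t_k$ be times, of which $k_b$ lie in $I_b$. For every integer $q\ge1$,
\[
\Big\|\prod_{r=1}^k\|\phi_{t_r}(i_r)\|\Big\|_{L^q}\le\prod_{b:\,k_b>0}\big(Ch\,2^{-bd/4}\sqrt{qk_b}\big)^{k_b},
\]
where $C$ depends only on $p,d,c$.
\end{lemma}
\begin{proof}
We have $\phi_t=g_t*\eta$. On $\Z^d$, $g_t=w_t$. On a torus, $g_t$ is the kernel of $W^t$ minus $n^{-d}$. In both cases $g_t$ is even and
\[
g_s*g_t=g_{s+t},\qquad\|g_t\|_\infty\le C(1+t)^{-d/2}.
\]
On a torus, the inequality follows by summing $n^{-d}|1-c\lambda(\omega)|^t\le n^{-d}e^{-\kappa t\|\omega\|^2}$ over the nonzero frequencies.

Repeating each factor $q$ times reduces the claim to $q=1$. At the cost of a factor $p^{2k}$, we may replace each matrix $\phi_{t_r}(i_r)$ by one of its entries $y_r$. For $t_r\in I_b$, put $\nu_r=(h2^{-bd/4}\sqrt{k_b})^{-1}$. Since $|y|\le\nu^{-1}\cosh(\nu y)$,
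\[
\E\prod_r|y_r|\le\Big(\prod_r\nu_r^{-1}\Big)\max_{\pm}\E\exp\Big(\sum_r\pm\nu_ry_r\Big).
\]
The exponent is a sum of independent centered linear functions of the $\eta_j$. By Hoeffding's lemma, the logarithm of the last expectation is at most
\[
Ch^2\sum_{r,s}\nu_r\nu_s\|g_{t_r+t_s}\|_\infty\le C\sum_{b,b'}\sqrt{k_bk_{b'}}\,2^{-|b-b'|d/4}\le Ck .
\]
The factor $e^{Ck}$ is absorbed into the constant of the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Expand the solution as
\[
\xi(t)=\mathcal A^t\xi(0)+\sum_{k\ge1}\ \sum_{0\le t_1<\dots<t_k<t}\mathcal A^{t-1-t_k}V_{t_k}\cdots\mathcal A^{t_2-t_1-1}V_{t_1}\mathcal A^{t_1}\xi(0).
\]
Fix $t_1,\dots,t_k$. By Lemma \ref{lem1}, the corresponding contribution to $X_i(t)$ is at most a weighted sum of products $\prod_r\|\phi_{t_r}(i_r)\|$. The weights are deterministic and nonnegative, with total mass at most $C^{k+1}$. There are at most $2^{bk_b}/k_b!$ ways to choose $k_b$ times in $I_b$. Minkowski's inequality and Lemma \ref{lem2} therefore give
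\[
\|X_i(t)\|_{L^q}\le C\prod_{b:\,2^b\le t}\Big(1+\sum_{k\ge1}\frac{(a_b\sqrt k)^k}{k!}\Big),\qquad a_b=C\sqrt q\,h\,2^{b(1-d/4)} .
\]
Since $k^k\le e^kk!$, the factor with index $b$ is at most $\sum_{k\ge0}(\sqrt e\,a_b)^k/\sqrt{k!}$. This is at most $1+Ca_b$ when $a_b\le1$, and at most $\sqrt2\exp(ea_b^2)$ in general, by the Cauchy--Schwarz inequality. So it is at most $\exp(C(a_b+a_b^2))$. For $d\ge5$ the $a_b$ are summable. For $d=4$ they are constant, and there are at most $2\log_2(1+t)$ factors. This proves the bound for $X_i$. We take $\alpha$ large enough that it also holds in $L^{2q}$.

Next, write $\xi(t)=\mathcal A^t\xi(0)+\sum_{k<t}\mathcal A^{t-1-k}V_k\xi(k)$ and apply $\nabla_e$. Lemma \ref{lem2} gives $\|\,\|\phi_k(i)\|\,\|_{L^{2q}}\le C(1+k)^{-d/4}$. By Lemma \ref{lem1} and H\"older's inequality,
\[
\|D_{i,i+e}(t)\|_{L^q}\le C(1+t)^{-1/2}+C\sum_{k<t}(t-k)^{-1/2}(1+k)^{\alpha-d/4}\le C(1+t)^{\alpha-1/2}.
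\]
The triangle inequality extends this to all pairs.

Finally, take $q=4$. Then $\alpha<1/4$ if $d\ge5$, or if $d=4$ and $h$ is small. In these cases $\sum_t\E D_{ij}(t)^4<\infty$, so almost surely $D_{ij}(t)\to0$ for all $i,j$. Markov's inequality gives the statement about tori.
\end{proof}

\begin{remark}
For identical scalar agents with $S_\infty=1$ on $\Z^d$, we have $D_{0e}(t)=\|\nabla_ew_t\|_1$, which is of order $t^{-1/2}$. The rate for $d\ge5$ therefore cannot be improved in general.
\end{remark}

\section{Loss of Synchronization and the Critical Dimension}

Throughout this section Assumptions \ref{a1}--\ref{a3} hold, and the graph is $\Z^d$ except in Corollary \ref{cor}. By \eqref{eq:llt}, the standard deviation $\sigma_k$ of $\phi_k(i)$ satisfies
\[
\sigma_k=\sigma\sqrt{w_{2k}(0)}\sim\beta k^{-d/4},\qquad \beta=\sigma(8\pi c)^{-d/4}.
\]
Fix a unit lattice vector $e$ and put $J_t=\nabla_eU_t$. From \eqref{eq:scalar},
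\begin{equation}\label{eq:J}
J_{t+1}(0)=(1+\phi_t(e))\,WJ_t(0)+\nabla_e\phi_t(0)\,WU_t(0).
\end{equation}
Note that $WU_t(0)\ge(1-2dc)U_t(0)$.

We will disprove synchronization by showing that
\begin{equation}\label{eq:fail}
\limsup_{t\to\infty}\PP(|J_t(0)|>1)>0 .
\end{equation}
Indeed, the event that $U_t(i)-U_t(j)\to0$ for all $i,j$ is translation invariant. By ergodicity of the i.i.d.\ field, it has probability zero or one, and \eqref{eq:fail} excludes probability one.

\begin{lemma}\label{lem3}
For each $m\ge0$ there is a constant $C$ such that, almost surely, for all large $T$,
\begin{equation}\label{eq:phi}
|\nabla^m\phi_k(i)|\le C(1+k)^{-d/4-m/2}\sqrt{\log T}\qquad(0\le k\le T,\ |i|\le T).
\end{equation}
Moreover, $\PP(|\nabla_e\phi_t(0)|\ge t^{-d/4-1/2-\epsilon})\to1$ for every $\epsilon>0$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality and \eqref{eq:diff}, for $C$ large, each inequality in \eqref{eq:phi} fails with probability at most $2T^{-d-3}$. There are $O(T^{d+1})$ of them, so the Borel--Cantelli lemma applies. Also, $\|\nabla_ew_t\|_\infty/\|\nabla_ew_t\|_2\to0$ by \eqref{eq:diff}. By Lindeberg's theorem, $\nabla_e\phi_t(0)/\|\nabla_ew_t\|_2$ converges in law to a Gaussian variable of variance $\sigma^2$. The second claim now follows from the lower bound in \eqref{eq:diff}.
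\end{proof}

We use \eqref{eq:phi} freely with $T$ replaced by a constant multiple of $T$.

\subsection{Dimensions One to Three}

\begin{theorem}\label{thm2}
Suppose that Assumptions \ref{a1}--\ref{a3} hold on $\Z^d$ with $d\le3$. Then, almost surely,
\[
\lim_{t\to\infty}\frac{\log U_t(0)}{t^{1-d/4}\sqrt{\log t}}=\Gamma_d:=\frac{2\sigma}{(8\pi c)^{d/4}}\sqrt{\frac d{4-d}} .
\]
Moreover, \eqref{eq:fail} holds, and almost surely the system does not synchronize.
\end{theorem}

As is usual for the parabolic Anderson model \cite{gk}, we compare the height of distant peaks with the cost of reaching them. Here the peaks dissolve over time, so the path must keep moving to new ones. The following lemma gives their height.

\begin{lemma}\label{lem4}
Fix $\mu\in(1/2,1)$ and a dyadic rational $s\in(0,1]$. Almost surely, as $T\to\infty$ through powers of two,
\[
\max_{|i|\le T^\mu}\phi_{sT}(i)=\big(\sqrt{d(2\mu-1)}+o(1)\big)\,\sigma_{sT}\sqrt{\log T}.
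\]
\end{lemma}
\begin{proof}
Let $k=sT$. The $\eta_j$ are bounded and $\|w_k\|_\infty/\|w_k\|_2=O(T^{-d/4})$. Hence, for every real $\lambda$,
\[
\log\E\exp\big(\lambda\sqrt{\log T}\,\phi_k(0)/\sigma_k\big)=(\lambda^2/2+o(1))\log T .
\]
The G\"artner--Ellis theorem \cite{dz} turns this into
\begin{equation}\label{eq:md}
\PP\big(\phi_k(0)\ge y\sigma_k\sqrt{\log T}\big)=T^{-y^2/2+o(1)},\qquad y>0 .
\end{equation}

For the upper bound, cover the ball by a net of mesh $\sqrt T/\log T$ with $T^{d(\mu-1/2)+o(1)}$ points. By \eqref{eq:phi}, $\phi_k$ varies by $o(\sigma_k)$ over this distance. If $y^2>d(2\mu-1)$, then \eqref{eq:md} and a union bound show that the maximum over the net exceeds $y\sigma_k\sqrt{\log T}$ with probability at most $T^{-\kappa}$ for large $T$.

For the lower bound, take $T^{d(\mu-1/2)+o(1)}$ points of the ball at mutual distances greater than $2\sqrt T\log T$. Truncating $w_k$ at distance $\sqrt T\log T$ makes the values of $\phi_k$ at these points independent. By \eqref{eq:exit}, it changes each value by at most $Ce^{-\log^2T/C}$. If $y^2<d(2\mu-1)$, the probability that all values are below $y\sigma_k\sqrt{\log T}$ is therefore at most $\exp(-T^{\kappa})$ for large $T$.

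Both probabilities are summable over powers of two.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Put $H_t=t^{1-d/4}\sqrt{\log t}$, and let $T$ be the power of two with $T/2<t\le T$. Fix a rational $\mu\in(1/2,1)$ and a large power of two $M$. Define $k_l=lT/M$ and $l(k)=\lfloor kM/T\rfloor$. For $l\ge1$, let $i_l$ maximize $\phi_{k_l}$ over $|i|\le T^\mu$, and let $i_0=0$.

Since $\partial\phi=-cL\phi$, \eqref{eq:phi} with $m=2$ gives
\[
|\phi_k(i)-\phi_{k_l}(i)|\le Cl^{-1}k_l^{-d/4}\sqrt{\log T}\qquad(l=l(k)\ge1,\ |i|\le T).
\]
We sum this over $k$, and use \eqref{eq:phi} with $m=0$ for $k<k_1$. For every path with $Y_{t-1}=0$ we obtain
\begin{equation}\label{eq:freeze}
\Big|\sum_{k<t}\phi_k(Y_k)-\sum_{k=k_1}^{t-1}\phi_{k_{l(k)}}(Y_k)\Big|\le CM^{d/4-1}H_t .
\end{equation}
By Lemma \ref{lem4} and $\sigma_k\sim\beta k^{-d/4}$,
\begin{equation}\label{eq:Sigma}
\Sigma_t:=\sum_{k=k_1}^{t-1}\phi_{k_{l(k)}}(i_{l(k)})=\Big(\frac{4\beta\sqrt{d(2\mu-1)}}{4-d}+O(M^{d/4-1})+o(1)\Big)H_t .
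\end{equation}
The constants multiplying $M^{d/4-1}$ do not depend on $M$. At $\mu=1-d/8$, the leading coefficient in \eqref{eq:Sigma} equals $\Gamma_d$. We now estimate \eqref{eq:FK} with $s=0$.

First, let $\mu>1-d/8$. By \eqref{eq:log} and \eqref{eq:freeze}, the paths that stay in $|i|\le T^\mu$ contribute at most $\exp(\Sigma_t+CM^{d/4-1}H_t)$. By \eqref{eq:exit} and \eqref{eq:phi}, the other paths contribute at most $C\exp(CH_t-T^{2\mu-1}/C)$. This tends to zero because $2\mu-1>1-d/4$. Letting $M\to\infty$ and $\mu\downarrow1-d/8$ proves the upper bound.

Second, let $\mu<1-d/8$. Put $r=\lfloor T/\log^4T\rfloor$ and consider the times $\tau_a=t-1-ar\ge0$. Require $Y_{\tau_a}=i_{l(\tau_a)}$ for all $a\ge1$. Call the run from $\tau_a$ to $\tau_{a+1}$ \emph{regular} if $a\ge1$ and $l(\tau_a)=l(\tau_{a+1})$. During a regular run, require also that the walk stay within $\sqrt r\log T$ of its starting point.

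By \eqref{eq:llt} and \eqref{eq:exit}, each regular run meets its requirements with conditional probability at least $w_r(0)-Ce^{-\log^2T/C}\ge T^{-d}$. There are $O(\log^4T)$ such runs. There are at most $M$ other runs. By \eqref{eq:gauss}, each of them succeeds with conditional probability at least $T^{-d}\exp(-CT^{2\mu}/r)$. As $2\mu-1<1-d/4$, the whole event has probability $e^{-o(H_t)}$.

On a regular run with $l\ge1$, \eqref{eq:phi} gives $\phi_{k_l}(Y_k)\ge\phi_{k_l}(i_l)-o(T^{-d/4})$. Only $O(Mr)=o(T)$ times lie outside the regular runs. On our event, the second sum in \eqref{eq:freeze} is therefore at least $\Sigma_t-o(H_t)$. Also, for every path,
\[
\sum_{k<t}\phi_k(Y_k)^2\le C\log T\sum_{k<T}(1+k)^{-d/2}=o(H_t).
\]
Hence $\log U_t(0)\ge\Sigma_t-CM^{d/4-1}H_t-o(H_t)$ by \eqref{eq:log}. Letting $M\to\infty$ and $\mu\uparrow1-d/8$ proves the lower bound.

Finally, this growth and Lemma \ref{lem3} show that the modulus of the last term of \eqref{eq:J} tends to infinity in probability. So does the largest of the $2d+2$ quantities $|J_{t+1}(0)|$ and $|J_t(j)|$, $|j|\le1$. By translation invariance, the limit superior in \eqref{eq:fail} is at least $1/(2d+2)$.
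\end{proof}

\begin{remark}\label{rem:linear}
To first order in $\eta$, $U_t=1+tW^{t-1}\eta$. This approximation gives neighbor differences of order $t^{1/2-d/4}$, which vanish for $d\ge3$. It misses both the failure for $d=3$ and the transition for $d=4$.
\end{remark}

\subsection{Dimension Four}

Here $\sigma_k\sim\beta/k$ with $\beta=\sigma/(8\pi c)$, so every doubling of time contributes comparably. The state grows at a polynomial rate, which competes with the factor $t^{-1/2}$ supplied by diffusion.

\begin{theorem}\label{thm3}
Let $d=4$ and $0<c<1/8$. There is a continuous, convex, strictly increasing function $\chi$ on $[0,\infty)$, determined by $c$, such that $\chi(0)=0$ and the solution $\sigma_*$ of $\chi(\sigma_*)=1/2$ satisfies
\[
4\pi c\le\sigma_*\le4\sqrt2\,\pi c .
\]
Under Assumptions \ref{a1}--\ref{a3}, the following hold on $\Z^4$.
\begin{enumerate}
\item Almost surely, $\limsup_{t\to\infty}\log U_t(0)/\log t=\chi(\sigma)$.
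\item Almost surely, $D_{ij}(t)\le t^{\chi(\sigma)-1/2+o(1)}$ for all $i,j$. In particular, the system synchronizes almost surely if $\sigma<\sigma_*$.
\item If $\sigma>\sigma_*$, then \eqref{eq:fail} holds, and almost surely the system does not synchronize.
\end{enumerate}
\end{theorem}

The proof takes four lemmas. For a path with $Y_{t-1}=i$, define
\[
f_Y(j)=\sum_{k<t}w_k(Y_k-j),\qquad Z_t(i)=\mathbf E\,e^{\langle f_Y,\eta\rangle}=\mathbf E\exp\sum_{k<t}\phi_k(Y_k).
\]
By \eqref{eq:diff}, $\|w_k\|_\infty\le C(1+k)^{-2}$ and $\|w_k\|_3\le C(1+k)^{-4/3}$. Hence
\begin{equation}\label{eq:f}
0\le f_Y\le C,\qquad\|f_Y\|_3\le C .
\end{equation}
Let $Q_Y=\sigma^2\|f_Y\|_2^2=\sigma^2\sum_{k,l<t}w_{k+l}(Y_k-Y_l)$. Each summand is at most $\|w_{k+l}\|_\infty$ and has $\mathbf E$-mean $w_{2\max(k,l)}(0)$. By \eqref{eq:llt},
\begin{equation}\label{eq:Q}
\max_YQ_Y\le(4\beta^2+o(1))\log t,\qquad\mathbf EQ_Y=(2\beta^2+o(1))\log t .
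\end{equation}
With i.i.d.\ standard Gaussian variables $\zeta_j$, set
\[
m_t(\sigma)=\E\log\mathbf E\,e^{\sigma\langle f_Y,\zeta\rangle},\qquad\chi(\sigma)=\limsup_{t\to\infty}\frac{m_t(\sigma)}{\log t}.
\]

The first lemma shows that only the variance matters. It adapts Lindeberg's replacement method, which is used for free energies in \cite{chatterjee}.

\begin{lemma}\label{lem5}
For each $\epsilon>0$ there is $\kappa>0$ such that $\PP(|\log Z_t(i)-m_t(\sigma)|>\epsilon\log t)\le t^{-\kappa}$ for large $t$. The same holds with $\eta$ replaced by $\sigma\zeta$.
\end{lemma}
\begin{proof}
The function $\Psi(x)=\log\mathbf Ee^{\langle f_Y,x\rangle}$ depends on finitely many coordinates. It is convex, and it is $C\sqrt{\log t}$-Lipschitz by \eqref{eq:Q}. In view of \eqref{eq:tal}, it suffices to prove $|\E\Psi(\eta)-\E\Psi(\sigma\zeta)|\le C$.

For $\theta\in[0,1]$, independently at each site, let $x_j^\theta$ equal $\eta_j$ with probability $\theta$ and $\sigma\zeta_j$ otherwise. Let $\Psi_j(y)$ be the value of $\Psi(x^\theta)$ when coordinate $j$ is set to $y$. Then
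\begin{equation}\label{eq:interp}
\frac{d}{d\theta}\E\Psi(x^\theta)=\sum_j\E[\Psi_j(\eta_j)-\Psi_j(\sigma\zeta_j)].
\end{equation}
For the same field $x$ with $x_j=y$, let $b_j(y)$ be the mean of $f_Y(j)^3$ under the path measure tilted by $e^{\langle f_Y,x\rangle}$. The derivative $\Psi_j'''(y)$ is the third central moment of $f_Y(j)$ under this measure, so $|\Psi_j'''(y)|\le8b_j(y)$. By \eqref{eq:f},
\[
e^{-C|y|}b_j(0)\le b_j(y)\le e^{C|y|}b_j(0).
\]
Expand $\Psi_j$ to second order at zero. The first two moments of $\eta_j$ and $\sigma\zeta_j$ agree, so the $j$th term of \eqref{eq:interp} has modulus at most $C\E b_j(0)$. Since $x_j^\theta$ is independent of $b_j(0)$, we also have $\E b_j(x_j^\theta)\ge e^{-C\sigma}\E b_j(0)$. Finally, $\sum_jb_j(x_j^\theta)$ is a tilted mean of $\|f_Y\|_3^3$, which is bounded by \eqref{eq:f}. Thus \eqref{eq:interp} is bounded uniformly in $t$ and $\theta$.
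\end{proof}

The lower bound in the next lemma combines a second moment with concentration, a device due to Frieze \cite{frieze}. The second moment is computed as in multiplicative chaos \cite{kahane}.

\begin{lemma}\label{lem6}
The function $\chi$ is convex and $0\le\chi(\sigma)\le2\beta^2$. If $\beta^2\le1/2$, then $\chi(\sigma)\ge\beta^2$.
\end{lemma}
\begin{proof}
Each $m_t$ is convex. Jensen's inequality gives $0\le m_t(\sigma)\le\log\mathbf Ee^{Q_Y/2}$. With \eqref{eq:Q}, this proves the first sentence.

Let $0<\beta^2\le1/2$ and $0<\epsilon<\beta^2$. Let $A$ be the set of paths with
\[
Q_Y\ge2(\beta^2-\epsilon)\log t,\qquad|Y_k-Y_0|\le\sqrt k\log t\quad(0\le k<t).
\]
By \eqref{eq:Q}, the first condition has probability at least $\epsilon/(2\beta^2)-o(1)$. By \eqref{eq:exit}, the second has probability $1-o(1)$. Therefore the variable
\[
\tilde Z=\mathbf E\big[\mathbf 1_A(Y)\,e^{\sigma\langle f_Y,\zeta\rangle-Q_Y/2}\big]
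\]
satisfies $\E\tilde Z=\mathbf P(A)\ge\kappa$ for large $t$. With an independent copy $Y'$ of the walk,
\[
\E\tilde Z^2=\mathbf E\Big[\mathbf 1_A(Y)\mathbf 1_A(Y')\exp\Big(\sigma^2\sum_{k,l<t}w_{k+l}(Y_k-Y_l')\Big)\Big].
\]
Let $\Delta=|Y_0-Y_0'|$. If both paths are in $A$ and $k+l\le\Delta^2/(16\log^2t)$, then
\[
|Y_k-Y'_l|\ge\Delta/2\ge2\sqrt{k+l}\,\log t .
\]
By \eqref{eq:gauss}, these terms sum to $O(1)$. Bounding each remaining term by $\|w_{k+l}\|_\infty$ and using \eqref{eq:llt}, we find that the exponent is at most
\[
4\beta^2\max\Big(0,\log\frac t{1+\Delta^2}\Big)+o(\log t),
\]
uniformly over the two paths. Since $4\beta^2\le2$ and $\mathbf P(Y_0-Y_0'=j)\le Ct^{-2}$,
\[
\E\tilde Z^2\le t^{o(1)}\Big(1+C\sum_{|j|\le\sqrt t}(1+|j|^2)^{-2}\Big)=t^{o(1)} .
\]
By the Paley--Zygmund inequality, $\tilde Z\ge\kappa/2$ with probability at least $t^{-o(1)}$. On this event, $\mathbf Ee^{\sigma\langle f_Y,\zeta\rangle}\ge\kappa t^{\beta^2-\epsilon}/2$. For large $t$, this event must meet the concentration event of Lemma \ref{lem5}. Hence $m_t(\sigma)\ge(\beta^2-2\epsilon)\log t-C$, and we let $\epsilon\to0$.
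\end{proof}

From now on, $\chi$ stands for $\chi(\sigma)$. For a family of functions $F_t$ on $\Z^4$, write $F\prec t^a$ if, for every fixed $R$,
\[
\max_{|i|\le R\sqrt t\log t}|F_t(i)|\le t^{a+o(1)} .
\]

\begin{lemma}\label{lem7}
Almost surely, $U\prec t^\chi$. There is a deterministic sequence of times tending to infinity along which, almost surely, $U_t(0)=t^{\chi+o(1)}$.
\end{lemma}
\begin{proof}
By \eqref{eq:log}, $U_t\le Z_t$. By \eqref{eq:log} and \eqref{eq:phi}, almost surely,
\[
\log Z_t(0)-\log U_t(0)\le C\sum_{k<t}\min\Big(1,\frac{\log t}{(1+k)^2}\Big)=O(\sqrt{\log t}).
\]
Choose a sequence of times that grows at least geometrically and along which $m_t/\log t\to\chi$. Lemma \ref{lem5} and the Borel--Cantelli lemma then give the second claim.

For the first claim, let $T$ be a power of two with $2T\le t<4T$. By \eqref{eq:gauss}, there is a fixed integer $M\ge5$ such that
\[
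w_{t-T}(i-j)\le Cw_{(M-1)T}(i'-j)\qquad\text{for all }j,\text{ whenever }|i-i'|\le\sqrt T .
\]
By \eqref{eq:phi}, $\sum_{T\le k<MT}|\log(1+\phi_k(Y_k))|=O(\sqrt{\log T})$ for any sites $Y_k$ within distance $2MT$ of the origin. Applying \eqref{eq:FK} twice with $s=T$, we obtain, for $|i|\le R\sqrt t\log t$,
\[
U_t(i)\le T^{o(1)}W^{t-T}U_T(i)\le T^{o(1)}W^{(M-1)T}U_T(i')\le T^{o(1)}U_{MT}(i')\le T^{o(1)}Z_{MT}(i').
\]
A deterministic set of $O(\log^4T)$ points $i'$ serves all these pairs $(t,i)$. By Lemma \ref{lem5}, a union bound and the Borel--Cantelli lemma, almost surely $Z_{MT}(i')\le T^{\chi+o(1)}$ on this set.
\end{proof}

\begin{lemma}\label{lem8}
Almost surely, $\partial^a\nabla^m\xi\prec t^{\chi-a-m/2}$ for all integers $a,m\ge0$, uniformly over the solutions of \eqref{eq:scalar} with $\|\xi_0\|_\infty\le1$.
\end{lemma}
\begin{proof}
By \eqref{eq:phi} and $\partial\phi=-cL\phi$, we have $\partial^a\nabla^m\phi\prec t^{-1-a-m/2}$. Positivity gives $|\xi_t|\le U_t$, so the case $a=m=0$ is Lemma \ref{lem7}.

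Suppose the claim holds for $a=0$ and all orders up to $m$. By the product rule, $\nabla^m(\phi W\xi)\prec t^{\chi-1-m/2}$. With $s=\lfloor t/2\rfloor$,
\[
\nabla^{m+1}\xi_t=(\nabla w_{t-s})*\nabla^m\xi_s+\sum_{k=s}^{t-1}(\nabla w_{t-1-k})*\nabla^m(\phi_kW\xi_k).
\]
By \eqref{eq:exit}, each kernel has total absolute mass at most $Ce^{-\log^2t/C}$ beyond distance $\sqrt t\log t$. By \eqref{eq:FK} and \eqref{eq:phi}, $U_k(j)\le\exp(C\log^{3/2}t)$ for $k\le t$ and $|j|\le3t$. The distant sites therefore contribute less than any power of $t$. By \eqref{eq:diff}, the other sites contribute at most
\[
t^{-1/2}\,t^{\chi-m/2+o(1)}+\sum_{k=s}^{t-1}(t-k)^{-1/2}\,t^{\chi-1-m/2+o(1)}=t^{\chi-(m+1)/2+o(1)} .
\]
This completes the case $a=0$. The general case follows by induction on $a$, from $\partial\xi=-cL\xi+\phi W\xi$ and the product rule.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
By Lemma \ref{lem6}, the function $\chi$ is finite and convex, tends to $\chi(0)=0$ at zero, and is positive for small $\sigma>0$. It is therefore continuous and strictly increasing. It is at most $1/2$ at $\beta=1/2$ and at least $1/2$ at $\beta=1/\sqrt2$, which gives the bounds on $\sigma_*$. Statement 1 follows from Lemma \ref{lem7}, and statement 2 from Lemma \ref{lem8}.

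For statement 3, we must exclude the possibility that $U_t$ is large but very flat. Since $W=I-cL$, equation \eqref{eq:J} can be written as
\begin{equation}\label{eq:J2}
\nabla_e\phi_t(0)\,WU_t(0)=\partial J_t(0)+c(1+\phi_t(e))LJ_t(0)-\phi_t(e)J_t(0).
\end{equation}
Fix $\epsilon\in(0,1/2)$ with $3\epsilon<\chi-1/2$, and put $\ell=\lfloor t^{1/2-\epsilon}\rfloor$. Let $e_1,\dots,e_4$ be the coordinate vectors, and let $J_t^*$ be the largest of the ten numbers
\[
|J_t(0)|,\qquad|J_{t+\ell^2}(0)|,\qquad|J_t(\pm\ell e_k)|\quad(1\le k\le4).
\]
Lemma \ref{lem8} gives $\partial^2J\prec t^{\chi-5/2}$ and $\nabla^3J\prec t^{\chi-2}$. By the discrete Taylor formula, almost surely,
\begin{align*}
\Big|\partial J_t(0)-\frac{J_{t+\ell^2}(0)-J_t(0)}{\ell^2}\Big|&\le\ell^2\,t^{\chi-5/2+o(1)},\\
\Big|LJ_t(0)+\sum_{k=1}^4\frac{J_t(\ell e_k)+J_t(-\ell e_k)-2J_t(0)}{\ell^2}\Big|&\le\ell\,t^{\chi-2+o(1)} .
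\end{align*}
Both errors are at most $t^{\chi-3/2-\epsilon+o(1)}$. As $|\phi_t(e)|\le t^{-1+o(1)}$, equation \eqref{eq:J2} yields
\[
|\nabla_e\phi_t(0)|\,WU_t(0)\le Ct^{-1+2\epsilon}J_t^*+t^{\chi-3/2-\epsilon+o(1)} .
\]
Now let $t\to\infty$ along the sequence of Lemma \ref{lem7}. By that lemma and Lemma \ref{lem3}, the left side is at least $t^{\chi-3/2-\epsilon/2}$ with probability tending to one. Hence
\[
\PP\big(J_t^*\ge t^{\chi-1/2-3\epsilon}\big)\to1
\]
along this sequence, and the exponent is positive. By translation invariance, the limit superior in \eqref{eq:fail} is at least $1/10$.
\end{proof}

These results have the following consequence for finite networks.

\begin{corollary}\label{cor}
Under Assumptions \ref{a1}--\ref{a3}, every realization on every torus synchronizes. Nevertheless, the tori do not synchronize uniformly in size if $d\le3$, or if $d=4$ and $\sigma>\sigma_*$.
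\end{corollary}
\begin{proof}
On a fixed torus, in an eigenbasis of $L$, the closed-loop matrix is $\operatorname{diag}(1,A^s)$ plus an exponentially decaying perturbation, with $\rho(A^s)<1$. For such a system, \cite[Theorem 1]{hl} states that the component belonging to $A^s$ tends to zero. This proves the first claim.

For fixed $t$ and large $n$, the difference $U_t(e)-U_t(0)$ on the torus is the same polynomial in finitely many $S_j(0)$ as on $\Z^d$. Since $n^{-d}\sum_j\eta_j\to0$ in probability, this difference converges in law to $J_t(0)$. Thus $\sup_n\PP(D_{0e}(t)>1)\ge\PP(|J_t(0)|>1)$, and \eqref{eq:fail} applies.
\end{proof}

\section{Illustrative Example}

The numbers below are evaluated from the theorems; no simulation is involved.

\begin{example}
Let $p=1$ and $c=0.02$, and let $S_i(0)$ equal $1+h$ or $1-h$ with equal probabilities, where $0<h<1$. Then $S_\infty=1$ and $\sigma=h$. This average satisfies \eqref{eq:hl} on every finite connected graph, whatever $h$ is. On lattices, the outcome depends on the dimension:
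\begin{itemize}
\item On $\Z^5$, the system synchronizes almost surely for every $h$.
\item On $\Z^4$, we have $0.251<\sigma_*<0.356$. Almost surely, the system synchronizes if $h\le0.25$ and does not if $h\ge0.36$.
\item On $\Z$, $\Z^2$ and $\Z^3$, it almost surely fails to synchronize for every $h$. For $d=2$ and $h=0.05$, the initially synchronized solution satisfies $\log U_t(0)\sim\Gamma_2\sqrt{t\log t}$ with $\Gamma_2\approx0.141$.
\end{itemize}
\end{example}

\section{Conclusion and Future Work}
For protocol \eqref{eq:sys} with bounded i.i.d.\ heterogeneity, a neutrally stable and stabilizable average guarantees size-independent synchronization on lattices exactly when the dimension is at least five. In lower dimensions the guarantee fails already for scalar agents with uniformly positive multipliers. On the infinite lattice, these agents tolerate no heterogeneity for $d\le3$, and for $d=4$ they tolerate it up to a critical variance.

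Several questions remain open. We have not determined the exact value of $\sigma_*$ or the behavior at $\sigma=\sigma_*$. On four-dimensional tori, uniformity in size is proved for small $h$ but not in the whole range $\sigma<\sigma_*$. Finally, the lower bounds use positivity, so agents with oscillatory modes in dimensions $d\le4$ need a different argument.

\begin{thebibliography}{99}
\bibitem{wieland} P. Wieland, R. Sepulchre, and F. Allg\"ower, ``An internal model principle is necessary and sufficient for linear output synchronization,'' \emph{Automatica}, vol. 47, no. 5, pp. 1068--1074, 2011.
\bibitem{ycm} Y. Yan, Z. Chen, and R. H. Middleton, ``Autonomous synchronization of heterogeneous multiagent systems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 8, no. 2, pp. 940--950, 2021.
\bibitem{hl} W. Hu and Q. Liang, ``Autonomous synchronization of discrete-time heterogeneous multiagent systems,'' arXiv:2605.04627, 2026.
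\bibitem{yx} K. You and L. Xie, ``Network topology and communication data rate for consensusability of discrete-time multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 56, no. 10, pp. 2262--2275, 2011.
\bibitem{tuna} S. E. Tuna, ``Synchronizing linear systems via partial-state coupling,'' \emph{Automatica}, vol. 44, no. 8, pp. 2179--2184, 2008.
\bibitem{acf} A. Ardelean, G. Casadei, and P. Frasca, ``Scalable practical synchronization of heterogeneous linear systems,'' arXiv:2611.12423, 2026.
\bibitem{bjmp} B. Bamieh, M. R. Jovanovi\'c, P. Mitra, and S. Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 9, pp. 2235--2249, 2012.
\bibitem{abms} N. Allegra, B. Bamieh, P. P. Mitra, and C. Sire, ``Phase transitions in distributed control systems with multiplicative noise,'' arXiv:1610.00653, 2016.
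\bibitem{hpc} H. Hong, H. Park, and M. Y. Choi, ``Collective synchronization in spatially extended systems of coupled oscillators with random frequencies,'' arXiv:cond-mat/0408553, 2004.
\bibitem{gk} J. G\"artner and W. K\"onig, ``The parabolic Anderson model,'' arXiv:math/0403091, 2004.
\bibitem{ll} G. F. Lawler and V. Limic, \emph{Random Walk: A Modern Introduction}. Cambridge Univ. Press, 2010.
\bibitem{delmotte} T. Delmotte, ``Parabolic Harnack inequality and estimates of Markov chains on graphs,'' \emph{Rev. Mat. Iberoam.}, vol. 15, no. 1, pp. 181--232, 1999.
\bibitem{ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}. Amer. Math. Soc., 2001.
\bibitem{dz} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{chatterjee} S. Chatterjee, ``A simple invariance theorem,'' arXiv:math/0508213, 2005.
\bibitem{frieze} A. M. Frieze, ``On the independence number of random graphs,'' \emph{Discrete Math.}, vol. 81, no. 2, pp. 171--175, 1990.
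\bibitem{kahane} J.-P. Kahane, ``Sur le chaos multiplicatif,'' \emph{Ann. Sci. Math. Qu\'ebec}, vol. 9, no. 2, pp. 105--150, 1985.
\end{thebibliography}

\end{document}
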